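# Homogenization of optimal control problems in perforated domains without separation of scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a quadratic optimal control problem whose coefficients, cost and Neumann holes are periodic on $n$ scales that tend to zero in an arbitrary way. Holes may overlap, closed pores are discarded, and the state equation has a zero-order term (or a uniform bound is assumed). We impose a connectivity condition, which holds for all scales if the relative sizes of the holes add up to less than one. Along a subsequence depending only on the scales, we identify the limit of the cost functionals and prove strong convergence of the optimal controls in two situations. The first is a transversality condition, satisfied by Lipschitz holes on separated scales and by smooth holes on non-resonant scales. The second allows any holes and any resonances, and covers all but countably many thickenings of the holes. No regularity of the correctors is needed.

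**Keywords.** Homogenization; optimal control; multi-scale convergence; perforated domains; resonance.

## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain and let $Y=\mathbb R^N/\mathbb Z^N$. The parameter $\varepsilon$ runs through a sequence, along which the positive numbers $a_1(\varepsilon),\dots,a_n(\varepsilon)$ tend to zero. Put
$$\pi_\varepsilon x=(x/a_1,\dots,x/a_n)\in Y^n,\qquad \phi^\varepsilon(x)=\phi(x,\pi_\varepsilon x).$$
Given closed sets $T_1,\dots,T_n\subset Y$ (the holes), let
$$M=\prod_{i=1}^n(Y\setminus T_i),\qquad D_\varepsilon=\pi_\varepsilon^{-1}(M).$$
Overlapping holes can seal off pieces of material, and these do not interact with the rest. We therefore let $D_\varepsilon^\infty$ be the union of the unbounded components of $D_\varepsilon$ and work in $\Omega_\varepsilon=\Omega\cap D^\infty_\varepsilon$. Let $V_\varepsilon$ be the closure in $H^1(\Omega_\varepsilon)$ of the functions vanishing near $\partial\Omega$. A tilde denotes extension by zero.

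Let $A(x,y)$ and $B(x,y)$ be bounded matrix fields on $\overline\Omega\times Y^n$, admissible in the sense of Definition 2.2, with $A\xi\cdot\xi\ge\alpha|\xi|^2$ and $|A\xi|\le\beta|\xi|$, where $\alpha>0$. For $\mu\ge0$ and $f_\varepsilon\in L^2(\Omega_\varepsilon)$, the state $u_\varepsilon\in V_\varepsilon$ solves
$$\int_{\Omega_\varepsilon}\big(A^\varepsilon\nabla u_\varepsilon\cdot\nabla v+\mu u_\varepsilon v\big)\,dx=\int_{\Omega_\varepsilon}f_\varepsilon v\,dx\qquad\text{for all }v\in V_\varepsilon. \tag{1.1}$$
In the control problem $B$ is symmetric and uniformly positive definite, $f_\varepsilon=f+\theta$ with $f\in L^2(\Omega)$ fixed, and one minimizes
$$J_\varepsilon(\theta)=\frac12\int_{\Omega_\varepsilon}B^\varepsilon\nabla u_\varepsilon\cdot\nabla u_\varepsilon\,dx+\frac\nu2\int_{\Omega_\varepsilon}\theta^2\,dx,\qquad\nu>0. \tag{1.2}$$
The control ranges over the restrictions to $\Omega_\varepsilon$ of a non-empty set $U_{ad}=\{\theta\in L^2(\Omega):\psi_1\le\theta\le\psi_2\}$, where $\psi_1,\psi_2$ are measurable and may be infinite. The main task is to find the limit of the first integral in (1.2).

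This question goes back to Kesavan and Vanninathan [13] for one period. Kesavan and Saint Jean Paulin [11, 12] treated general coefficients and perforated domains by way of the adjoint state. Kesavan and Rajesh [10] obtained the limit directly from a corrector result, using the two-scale and multi-scale convergence of Nguetseng [15], Allaire [2] and Allaire and Briane [3]. Their theorem for several scales [10, Theorem 5.3] requires well-separated scales, coefficients continuous in all fast variables, a connected perforated domain and regular correctors.

Periodic unfolding [6] has since given correctors without regularity assumptions, and Mahadevan and Muthukumar [14] have studied the cost for one period and cheap controls. Damlamian and Donato [7] homogenized holes on several scales by iterating $H^0$-convergence, which presupposes uniformly bounded extension operators. Non-periodic and random perforations obtained by dilating one fixed geometry are considered in [16, 8, 9]. Scales that are not separated have been studied in depth by Niu, Wang, Xu and Zhuge [17, 18, 19], for uniformly elliptic regular coefficients and without holes. We know of no earlier limit formula, for the cost or even for the state equation, when the holes lie on arbitrary scales.

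In this paper we remove the separation of scales. After passing to a subsequence which depends only on the $a_i$, we show that
$$\int_{\Omega_\varepsilon}B^\varepsilon\nabla u_\varepsilon\cdot\nabla u_\varepsilon\,dx\to\int_\Omega B_\#\nabla u\cdot\nabla u\,dx$$
for fixed, or more generally square equi-integrable, data, and that the optimal controls converge strongly (Theorems 5.2 and 5.3). The matrix $B_\#$ comes from a cell problem on a subtorus of $Y^n$ that records the resonances among the scales. We need $\mu>0$ or a uniform bound on the states, the connectivity condition (H1) of §3, and one of the following:

- the transversality condition (H2) of §3;
- or that the holes are the $s$-neighbourhoods of arbitrary closed sets, with (H1) holding on an interval of values of $s$, and $s$ outside a countable set.

For separated scales, (H1) and (H2) reduce to the usual requirement that each periodic material be connected and Lipschitz. In that case we recover the theorem of [10] without its regularity assumptions. Corollary 5.1 gives explicit conditions for arbitrary scales. In §6 we show that neither the countable exceptional set nor the assumption on $\mu$ can be dropped. We claim nothing when (H1) fails.

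The difficulty is that holes of different families form arbitrarily thin necks, so that uniform extension operators and Poincaré inequalities are not available. We replace them by a decomposition of the state which is controlled away from the necks (§3), and then prove that the necks do not affect the limit (§4).

Several ingredients are borrowed. The decomposition combines the macro–micro splitting of [6] with chains of balls, in the spirit of [1]. Posing cell problems in a closure of gradients follows Zhikov [20]. Enlarging the holes to regularize a geometry appears in [9]. That near-resonances create new scales is the basis of the reperiodization in [19].

## 2. Multi-scale convergence for arbitrary scales

We write $\|\cdot\|_{2,E}$ for the norm of $L^2(E)$. For $k=(k_1,\dots,k_n)\in(\mathbb Z^N)^n$ let
$$e_k(y)=\exp(2\pi\mathrm i\,k\cdot y),\qquad \omega_\varepsilon(k)=\sum_ik_i/a_i\in\mathbb R^N,$$
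so that $e_k^\varepsilon(x)=\exp(2\pi\mathrm i\,\omega_\varepsilon(k)\cdot x)$.

**DEFINITION 2.1**

The scales are *settled* if, for each $k$, either $\omega_\varepsilon(k)$ has a limit $\omega(k)\in\mathbb R^N$, or $|\omega_\varepsilon(k)|\to\infty$ and $\omega_\varepsilon(k)/|\omega_\varepsilon(k)|$ has a limit $d(k)$. □

By a diagonal argument, **every sequence of scales has a settled subsequence**. From now on the scales are settled.

The $k$ of the first kind form a subgroup $L$, on which $\omega$ is additive. Let
$$G=\{y\in Y^n:e_k(y)=1\text{ for all }k\in L\},$$
with normalized Haar measure $dy$. Its characters are the $e_k$, with $k$ taken modulo $L$, and $d(k)$ depends only on $k$ modulo $L$. Using a basis of $L$, choose a linear map $\Phi:\mathbb R^N\to\mathbb R^{nN}$ with $k\cdot\Phi x=\omega(k)\cdot x$ for $k\in L$. Set
$$\phi^0(x,y)=\phi(x,\Phi x+y),\qquad (x,y)\in\Omega\times G.$$
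Let $\sigma$ be the image in $Y^n$ of $dx\,dy$ under $(x,y)\mapsto\Phi x+y$. No $k$ with exactly one non-zero component $k_i$ lies in $L$. Hence each coordinate $y_i$ is uniformly distributed under $dy$, and under $\sigma/|\Omega|$.

**DEFINITION 2.2**

(a) A bounded Borel function $\phi$ on $\overline\Omega\times Y^n$ is *admissible* if for each $\delta>0$ there are compact sets $C_0\subset\overline\Omega$ and $C_1,\dots,C_n\subset Y$, with complements of measure less than $\delta$, such that the restriction of $\phi$ to $C_0\times\dots\times C_n$ is continuous.

(b) For a bounded sequence $q_\varepsilon$ in $L^2(\Omega)$ and $q\in L^2(\Omega\times G)$, we write $q_\varepsilon\overset{ms}{\rightharpoonup}q$ if
$$\int_\Omega q_\varepsilon\phi^\varepsilon\,dx\to\int_\Omega\int_Gq\,\phi^0\,dy\,dx\qquad\text{for all }\phi\in C(\overline\Omega\times Y^n). \tag{2.1}$$
□

*Remark 2.1.* (1) The class in (a) is that of Barchiesi [5]. It is an algebra. By the Scorza-Dragoni theorem it contains the bounded functions that are measurable in one of the variables $x,y_1,\dots,y_n$ and continuous in the others, and so the coefficients of [10].

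(2) If two convergent sequences agree on $\Omega\cap\pi_\varepsilon^{-1}(U)$, with $U$ open, their limits agree where $\Phi x+y\in U$. □

**Lemma 2.1.** *Every bounded sequence in $L^2(\Omega)$ has a subsequence converging in the sense of (2.1). For admissible $\phi$, (2.1) remains valid and*
$$\int_\Omega\phi^\varepsilon\,dx\to\int_\Omega\int_G\phi^0\,dy\,dx. \tag{2.2}$$

*Proof.* For $\phi=\psi(x)e_k(y)$, (2.2) is immediate if $k\in L$, and is the Riemann–Lebesgue lemma otherwise. By density it holds for continuous $\phi$. The corresponding functions $\phi^0$ exhaust $C(\overline\Omega\times G)$, by Tietze's theorem. Along a subsequence the left side of (2.1) converges for all continuous $\phi$, to a limit bounded by $C\|\phi^0\|_{2,\Omega\times G}$. The Riesz theorem provides $q$.

An admissible $\phi$ agrees on $C_0\times\dots\times C_n$ with a continuous $\phi_1$ having the same bound. The sets where $(x,\pi_\varepsilon x)$, or $(x,\Phi x+y)$, lies outside this product have measure $O(\delta)$, as one sees by considering each coordinate separately. Thus $\phi^\varepsilon-\phi_1^\varepsilon$ and $\phi^0-\phi^0_1$ are $O(\delta^{1/2})$ in $L^2$, uniformly in $\varepsilon$. □

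Let $\mathcal P\subset L^2(G)^N$ be the closed span of the real and imaginary parts of the fields $d(k)e_k$, $k\notin L$. Let $\mathcal T$ be the dense subspace of $L^2(\Omega;\mathcal P)$ spanned by the fields $\operatorname{Re}(\psi(x)d(k)e_k(y))$, with $k\notin L$ and $\psi\in C_c^\infty(\Omega;\mathbb C)$.

**Lemma 2.2.** (i) *If $w_\varepsilon\rightharpoonup w$ in $H^1(\Omega)$ and $\nabla w_\varepsilon\overset{ms}{\rightharpoonup}q$, then $q-\nabla w\in L^2(\Omega;\mathcal P)$.*

(ii) *For $v\in\mathcal T$ there are a continuous $\phi$ with $\phi^0=v$, and smooth $w_\varepsilon$ supported in a fixed compact subset of $\Omega$, such that $w_\varepsilon\to0$ and $\nabla w_\varepsilon-\phi^\varepsilon\to0$ uniformly.*

(iii) *If $h_\varepsilon\to0$ in $\mathbb R^N$ and $\pi_\varepsilon h_\varepsilon\to g$, then $g\in G$. If also $q_\varepsilon$ is bounded in $L^2(\mathbb R^N)$ and $q_\varepsilon\overset{ms}{\rightharpoonup}q$, then $q_\varepsilon(\cdot+h_\varepsilon)\overset{ms}{\rightharpoonup}q(x,y+g)$.*

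*Proof.* (i) Clearly $\int_Gq\,dy=\nabla w$. For $k\notin L$ and $\psi\in C_c^\infty(\Omega)$,
$$\int_\Omega\big[\partial_lw_\varepsilon\,\partial_p(\psi e_k^\varepsilon)-\partial_pw_\varepsilon\,\partial_l(\psi e_k^\varepsilon)\big]dx=0.$$
Dividing by $|\omega_\varepsilon(k)|$ and passing to the limit, we find that $\int_Gq\,e_k\,dy$ is a complex multiple of $d(k)$ for a.e. $x$.

(ii) For $v=\operatorname{Re}(\psi\,d(k)e_k)$ put $\psi_k(x)=\psi(x)e_{-k}(\Phi x)$, and take
$$\phi=\operatorname{Re}(\psi_k\,d(k)e_k),\qquad w_\varepsilon=\operatorname{Re}\frac{\psi_ke_k^\varepsilon}{2\pi\mathrm i\,|\omega_\varepsilon(k)|}.$$

(iii) For $k\in L$ we have $\omega_\varepsilon(k)\cdot h_\varepsilon\to0$, so $e_k(g)=1$. For the second assertion, change variables in (2.1), with $\phi$ compactly supported in $x$. □

## 3. Perforated domains

Each ratio $a_i/a_l$ converges in $[0,\infty]$: apply Definition 2.1 with $k_i$ and $k_l$ two different coordinate vectors and the other components zero. Group the indices into *blocks* $I_1,\dots,I_m$, two indices being in the same block when their ratio has a finite non-zero limit. Choose a scale $b_j$ from each block, and order the blocks so that $b_{j+1}/b_j\to0$. For $i\in I_j$ let $\rho_i=\lim b_j/a_i$.

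Let $\mathbf Y_j=Y^{I_j}$ and $M_j=\prod_{i\in I_j}(Y\setminus T_i)$. We write $y^j$ and $\pi^j_\varepsilon x$ for components in $\mathbf Y_j$. When the block is understood, $\rho z$ means $(\rho_iz)_{i\in I_j}\in\mathbf Y_j$. Uniformly in $x$ and for bounded $z$,
$$\pi^j_\varepsilon(x+b_jz)=\pi_\varepsilon^jx+\rho z+o(1). \tag{3.1}$$
So, on the scale $b_j$, the material left by the $j$th block looks like one of the open sets
$$M_j(y)=\{z\in\mathbb R^N:y+\rho z\in M_j\},\qquad y\in\mathbf Y_j.$$
Our connectivity condition is the following.

**(H1)** For all $j$ and $y$, the set $M_j(y)$ has exactly one unbounded component, and its other components have diameter at most a constant $R_0$.

Call $y\in\mathbf Y_j$ *regular* if there are a neighbourhood $U$ of $y$, a vector $\xi$ and $t_0>0$ such that
$$y'+t\rho\xi\in M_j\qquad\text{for all }y'\in U\cap\overline{M_j},\ 0<t\le t_0. \tag{3.2}$$
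The other points form a compact set $\Sigma_j\subset\partial M_j$. Our transversality condition is the following.

**(H2)** Each $\partial T_i$ has measure zero, and $\sigma\{y:y^j\in\Sigma_j+\rho\mathbb R^N\}=0$ for each $j$.

We call a block *non-resonant* if $|\sum_{i\in I_j}k_i/a_i|\to\infty$ whenever the $k_i\in\mathbb Z^N$ are not all zero. Both conditions can be checked one block at a time.

**Lemma 3.1.** (i) *A block satisfies (H1) if each $T_i$ lies in a coordinate cube of side $\ell_i$, with $\sum_{i\in I_j}\ell_i<1$. A block $\{i\}$ satisfies (H1) if the periodic lift of $Y\setminus T_i$ is non-empty and connected.*

(ii) *A block $\{i\}$ satisfies (H2) if $T_i$ is the closure of a Lipschitz open set. Any block satisfies (H2) if its holes are closures of $C^\infty$ open sets and the marginal of $\sigma$ on $\mathbf Y_j$ is absolutely continuous. This marginal is absolutely continuous if the block is non-resonant.*

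*Proof.* (i) In an interval of length $R$, the set of $t$ for which the hyperplane $\{z_l=t\}$ meets a hole has measure at most $\sum\ell_i(R+1/\rho_i)$. This is less than $R$ for a large fixed $R$. So $M_j(y)$ contains a grid of hyperplanes in all $N$ coordinate directions, with gaps at most $2R$. The grid is connected, and every other component lies in one of its boxes. The second assertion is clear.

(ii) In the first case $\Sigma_j$ is empty. In the second, let $y\in\overline{M_j}$ and $J=\{i:y_i\in\partial T_i\}$. If the normals at the points $y_i$, $i\in J$, are linearly independent, some $\xi$ points strictly out of all these holes, and $y$ is regular. Linear dependence of the normals means exactly that $((y_i)_{i\in J},z)$ is a critical point of the smooth map
$$\prod_{i\in J}\partial T_i\times\mathbb R^N\to Y^J,\qquad((y_i),z)\mapsto(y_i+\rho_iz).$$
By Sard's theorem, $\Sigma_j+\rho\mathbb R^N$ is Lebesgue-null. For a non-resonant block all non-trivial Fourier coefficients of the marginal vanish. □

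**We assume (H1) for the rest of §§3–5.** Let $M_j^\infty$ be the set of $y$ for which $0$ lies in the unbounded component of $M_j(y)$. It is open, because membership means that a path in $M_j(y)$ joins $0$ to a point at distance greater than $R_0$.

Let $S_j\subset\mathbb R^N$ be the union of the holes of the $j$th block, that is, the complement of $(\pi_\varepsilon^j)^{-1}(M_j)$. For compact $K\subset M_j$,
$$\pi_\varepsilon^jx\in K\quad\Longrightarrow\quad\operatorname{dist}(x,S_j)\ge c_Kb_j. \tag{3.3}$$

**Lemma 3.2.** *Let $K\subset M_j^\infty$ be compact and $R_1>0$. There are $\delta,R>0$ such that the following holds for small $\varepsilon$. Any $x,x'$ with $\pi^j_\varepsilon x,\pi_\varepsilon^jx'\in K$ and $|x-x'|\le R_1b_j$ are joined by a path in the ball $B(x,Rb_j)$ which stays at distance at least $3\delta b_j$ from $S_j$.*

*Proof.* Otherwise there are counterexamples $x_\varepsilon,x_\varepsilon'$ along a subsequence, with $\delta\to0$ and $R\to\infty$. We may assume that $\pi^j_\varepsilon x_\varepsilon\to y$ and $(x'_\varepsilon-x_\varepsilon)/b_j\to z$. Then $y$ and $y+\rho z$ belong to $K$, so by (H1) a path $\Gamma\subset M_j(y)$ joins $0$ to $z$. Follow $x_\varepsilon+b_j\Gamma$ by the segment to $x'_\varepsilon$. By (3.1), the image of this path under $\pi_\varepsilon^j$ eventually lies in a fixed compact subset of $M_j$. Now (3.3) gives a contradiction. □

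For $K\subset\mathbf Y_1\times\dots\times\mathbf Y_j$, write $K_\varepsilon=\{x\in\mathbb R^N:(\pi^1_\varepsilon x,\dots,\pi^j_\varepsilon x)\in K\}$. The next theorem is our substitute for an extension operator.

**Theorem 3.1.** *For small $\varepsilon$ there are open sets $O_1,\dots,O_m\subset\mathbb R^N$ such that each $u\in H^1(D_\varepsilon)$ has a decomposition*
$$\tilde u=\bar u+r_1+\dots+r_m\quad\text{on }\mathbb R^N,$$
*with $\bar u\in H^1(\mathbb R^N)$ and $r_j\in H^1(O_j)$, and with the following properties. The constants and the required smallness of $\varepsilon$ do not depend on $u$.*

(i) *All terms vanish at distance more than $Cb_1$ from the support of $u$, and*
$$\|\bar u\|_{2,\mathbb R^N}\le C\|u\|_{2,D_\varepsilon},\qquad\|\nabla\bar u\|_{2,\mathbb R^N}+\sum_j\|\nabla r_j\|_{2,O_j}\le C\|\nabla u\|_{2,D_\varepsilon}.$$

(ii) *If $K\subset M_1\times\dots\times M_j$ is compact, then $K_\varepsilon\subset O_j$ for small $\varepsilon$.*

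(iii) *If $K\subset M^\infty_1\times\dots\times M_j^\infty$ is compact, then $\|r_j\|_{2,K_\varepsilon}\le C_Kb_j\|\nabla u\|_{2,D_\varepsilon}$ for small $\varepsilon$.*

*Proof. Step 1: one block.* Fix $j$ and write $b=b_j$. Every $y\in\mathbf Y_j$ has a translate $y+\rho z$ in the open set $M_j^\infty$. By compactness of $\mathbf Y_j$ and (3.1), there are a compact set $K^*\subset M_j^\infty$ and, for small $\varepsilon$, points $x_k$, $k\in\mathbb Z^N$, with
$$|x_k-bk|\le Cb,\qquad\pi^j_\varepsilon x_k\in K^*.$$
By (3.3), $\operatorname{dist}(x_k,S_j)\ge2\delta_0b$ for some $\delta_0>0$. Take $\varphi\in C_c^\infty(\mathbb R^N)$ with $\sum_k\varphi(\cdot-k)=1$. Let $v_k$ be the mean of $v$ over $B(x_k,\delta_0b)$, and put
$$\Pi_jv=\sum_kv_k\,\varphi(x/b-k).$$
This operator is uniformly bounded on $L^2(\mathbb R^N)$, produces smooth functions, and enlarges supports by at most $Cb$.

Let $K\subset M_j^\infty$ be compact and contain $K^*$. We claim that there are $\delta,R,C_K>0$ such that, for small $\varepsilon$ and each cube $\square=b(k_0+[0,1]^N)$,
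$$\int_\square|\nabla\Pi_jv|^2+b^{-2}\int_{\square\cap(\pi_\varepsilon^j)^{-1}K}|v-\Pi_jv|^2\le C_K\int_{\square^*}|\nabla v|^2 \tag{3.4}$$
whenever $v\in H^1(\square^*)$. Here $\square^*$ is the set of points at distance less than $Rb$ from $\square$ and more than $\delta b$ from $S_j$.

Let $x'$ be either a point of $\square\cap(\pi^j_\varepsilon)^{-1}K$, or one of the boundedly many $x_k$ that affect $\Pi_jv$ on $\square$. Join $x'$ to $x_{k_0}$ by Lemma 3.2, taking $\delta<\delta_0$. A maximal $\delta b/2$-separated subset of the path yields a chain of boundedly many balls of radius $\delta b$ from $x'$ to $x_{k_0}$, with consecutive centres at most $\delta b$ apart. After enlarging $R$, these balls and the balls $B(x_k,\delta_0b)$ concerned lie in $\square^*$. Poincaré's inequality on each ball gives
$$\int_{B(x',\delta b)}|v-v_{k_0}|^2+b^N|v_k-v_{k_0}|^2\le C_Kb^2\int_{\square^*}|\nabla v|^2$$
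for all these $x'$ and $k$. Boundedly many balls $B(x',\delta b)$ cover $\square\cap(\pi^j_\varepsilon)^{-1}K$, and $\Pi_jv-v_{k_0}=\sum_k(v_k-v_{k_0})\varphi(x/b-k)$. This proves (3.4).

*Step 2: iteration.* Put $\tau_j=(b_jb_{j+1})^{1/2}$ for $1\le j<m$, and $\tau_m=0$. Let $E_0=\mathbb R^N$ and
$$E_j=\{x:\operatorname{dist}(x,S_1\cup\dots\cup S_j)>\tau_j\},$$
so that $E_m=D_\varepsilon$. Define
$$u_m=\tilde u,\qquad u_{j-1}=\Pi_ju_j,\qquad r_j=u_j-u_{j-1},\qquad\bar u=u_0,\qquad O_j=E_j\cap E_{j-1}.$$
We have $\tau_j\ll b_j$, and $b_j\ll\tau_{j-1}$ if $j\ge2$. Together with (3.3) this gives (ii). It also shows that, for fixed $\delta,R$ and small $\varepsilon$, $\square^*\subset E_j$ whenever the cube $\square$ of side $b_j$ meets $E_{j-1}$.

Sum (3.4) over these cubes; the sets $\square^*$ have bounded overlap. With $K=K^*$ we get $\|\nabla u_{j-1}\|_{2,E_{j-1}}\le C\|\nabla u_j\|_{2,E_j}$, and (i) follows. With general $K$ we get (iii), since $K_\varepsilon\subset E_{j-1}$. □

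## 4. Limits of gradients

Let $M_j^+$ be the set of $y\in\mathbf Y_j$ with the following property: for every $R$, the closed set $\{z:|z|\le R,\ y+\rho z\in\overline{M_j}\}$ has a compact connected subset which contains $0$ and meets $\{|z|=R\}$. By Blaschke's selection theorem $M_j^+$ is compact, and it contains $M_j^\infty$. Put
$$M^\infty=\prod_jM_j^\infty,\qquad M^+=\prod_jM_j^+,\qquad Q=\{(x,y)\in\Omega\times G:\Phi x+y\in M^\infty\}.$$
Let $Q_x=\{y\in G:\Phi x+y\in M^\infty\}$ and let $\lambda(x)$ be its Haar measure. Finally, let $\mathcal H$ be the closure in $L^2(Q)^N$ of the restrictions to $Q$ of the elements of $L^2(\Omega;\mathcal P)$.

**Lemma 4.1.** (i) *$\lambda$ is bounded below on $\overline\Omega$ by a positive constant.*

(ii) *If $K\subset M^\infty$ is compact and $U\supset M^+$ is open, then $K_\varepsilon\subset D_\varepsilon^\infty\subset U_\varepsilon$ for small $\varepsilon$.*

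*Proof.* (i) By Lemma 2.2(iii), any limit point of $\pi_\varepsilon(b_jz)$ lies in $G$. Its $j$th component is $\rho z$ and its earlier components vanish. Adding such elements for $j=1,\dots,m$ in turn, we can move $\Phi x$ into $M^\infty$. So the open set $Q_x$ is non-empty and $\lambda(x)>0$. By Fatou's lemma $\lambda$ is lower semicontinuous.

(ii) Apply Theorem 3.1 to the characteristic function $u$ of a bounded component of $D_\varepsilon$. Since $\nabla u=0$, we get $\bar u=0$. By (iii), $u$ then vanishes a.e. on $K'_\varepsilon$, where $K'$ is a fixed compact neighbourhood of $K$ in $M^\infty$. So no bounded component meets $K_\varepsilon$.

Next suppose that $x_\varepsilon\in D_\varepsilon^\infty$ and $\pi_\varepsilon x_\varepsilon\to y$ along a subsequence. Take a path in $D_\varepsilon$ from $x_\varepsilon$, stopped when it reaches the distance $Rb_j$, and rescale it by $b_j$. By (3.1), a Hausdorff limit of these paths is a connected set as in the definition of $M_j^+$. Hence $y\in M^+$, which gives the second inclusion. □

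Elements of $V_\varepsilon$, extended by zero, belong to $H^1(D_\varepsilon)$, so Theorem 3.1 applies to them.

**Lemma 4.2.** *Let $u_\varepsilon\in V_\varepsilon$ be bounded in $H^1(\Omega_\varepsilon)$. Along a subsequence, $\bar u_\varepsilon\rightharpoonup u$ in $H^1(\mathbb R^N)$ with $u\in H_0^1(\Omega)$, and $\widetilde{\nabla u_\varepsilon}\overset{ms}{\rightharpoonup}q$. For every compact $K\subset M^\infty$:*

(i) *$\|u_\varepsilon-u\|_{2,\Omega\cap K_\varepsilon}\to0$;*

(ii) *on $\{\Phi x+y\in K\}$, the field $q-\nabla u$ coincides with an element of $L^2(\Omega;\mathcal P)$.*

*Proof.* By Theorem 3.1(i), the weak limit $u$ vanishes outside $\overline\Omega$. As $\Omega$ is Lipschitz, $u\in H_0^1(\Omega)$. Rellich's theorem and Theorem 3.1(iii) give (i).

Take $\eta_j\in C_c^\infty(M_j^\infty)$ equal to $1$ near the projection of $K$, and set
$$w_\varepsilon=\bar u_\varepsilon+\sum_j(\eta_1\cdots\eta_j)^\varepsilon r_j.$$
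Since $|\nabla(\eta_1\cdots\eta_j)^\varepsilon|\le C/b_j$, Theorem 3.1 shows that $w_\varepsilon\rightharpoonup u$ in $H^1(\Omega)$. Also $w_\varepsilon=u_\varepsilon$ on $\Omega\cap U_\varepsilon$ for a fixed neighbourhood $U$ of $K$. Lemma 2.2(i) gives (ii). □

The element in (ii) depends on $K$, and its norm may blow up as $K$ increases. The rest of this section deals with this point.

**DEFINITION 4.1**

The perforation is *stable* if, in addition to (H1),

**(S1)** $\sigma(M^+\setminus M^\infty)=0$;

**(S2)** for all limits $(u,q)$ obtained as in Lemma 4.2, along any subsequence, $(q-\nabla u)|_Q\in\mathcal H$. □

**Theorem 4.1.** *If (H1) and (H2) hold, the perforation is stable.*

*Proof. Step 1: proof of (S1).* By (H2) it suffices to show that $y\in M_j^\infty$ whenever $y\in M_j^+\cap M_j$ and $y\notin\Sigma_j+\rho\mathbb R^N$. Let $F=\{z:y+\rho z\in\overline{M_j}\}$. Each $z\in F$ gives a regular point $y+\rho z$.

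By (3.2), $z$ lies in the closure of $M_j(y)$. Moreover, all points of $M_j(y)$ close to $z$ are joined by segments in $M_j(y)$ to a small ball about $z+t_0\xi$. They therefore lie in a single component $C(z)$. The map $z\mapsto C(z)$ is locally constant on $F$, so each connected subset of $F$ containing $0$ lies in $\overline{C(0)}$. Thus $C(0)$ is unbounded.

*Step 2: truncation.* We turn to (S2), extracting subsequences freely. Let $q_j$ be the multi-scale limit of $1_{O_j}\nabla r_j$. By Theorem 3.1(ii) and Lemma 2.2(i),
$$q-\nabla u=v+q_1+\dots+q_m\quad\text{on }Q,\qquad v\in L^2(\Omega;\mathcal P).$$
Fix $j$ and write $r,O,b$ for $r_j,O_j,b_j$. We must show that $q_j|_Q\in\mathcal H$.

For $l\in\mathbb N$, let $r^l$ be the truncation of $r$ at $\pm lb$, and let $q_j^l$ be the limit of $1_O\nabla r^l$. The $q_j^l$ are bounded in $L^2$. For compact $K\subset M^\infty$, Theorem 3.1(iii) shows that $\{|r|\ge lb\}\cap K_\varepsilon$ has measure at most $C_K/l^2$. Testing with continuous functions supported in $\overline\Omega\times K$, we conclude that $q_j^l\rightharpoonup q_j$ in $L^2(Q)^N$ as $l\to\infty$. Since $\mathcal H$ is weakly closed, we may assume that $|r|\le lb$ for a fixed $l$.

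*Step 3: localization.* Let $\varrho$ be the multi-scale limit of $1_Or/b$. For a smooth $\zeta(y^1,\dots,y^j)$ put $\partial\zeta=\sum_{i\in I_j}\rho_i\nabla_{y_i}\zeta$. Then $b\nabla\zeta^\varepsilon-(\partial\zeta)^\varepsilon\to0$ uniformly, so
$$1_O\nabla(\zeta^\varepsilon r)\overset{ms}{\rightharpoonup}Z[\zeta]:=\zeta^0q_j+\varrho\,(\partial\zeta)^0.$$

Let $\kappa$ be a mollifier supported in the unit ball $B_1$. Let $\chi_p:\mathbf Y_j\to[0,1]$ be smooth, equal to $1$ near $\Sigma_j+\rho\overline{B_1}$, and supported within distance $1/p$ of that set. (Take $\chi_p=0$ if $\Sigma_j$ is empty.) Put
$$\eta_p(y)=\int\kappa(z)\chi_p(y+\rho z)\,dz.$$
Then $\eta_p=1$ near $\Sigma_j$ and $|\partial\eta_p|\le\|\nabla\kappa\|_{L^1}$. Outside $\Sigma_j+\rho\mathbb R^N$, both $\eta_p$ and $\partial\eta_p$ tend pointwise to zero.

Let $\zeta_p'\in C_c^\infty(M_1\times\dots\times M_{j-1})$ be non-negative and increase to $1$; for $j=1$ take $\zeta'_p=1$. By (H2) and dominated convergence, $Z[\zeta_p'(1-\eta_p)]\to q_j$ in $L^2(Q)^N$. Now apply a partition of unity in $y^j$ and use the linearity of $Z$. It remains to prove that $Z[\zeta]|_Q\in\mathcal H$ when $\zeta$ is supported in $K'\times K''$, where $K'\subset M_1\times\dots\times M_{j-1}$ is compact and $K''$ is a compact subset of an open set $U$ satisfying (3.2).

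*Step 4: translation.* We shift $\zeta^\varepsilon r$ in the direction $\xi$ of (3.2). The shift must also be small in the phases of the finer blocks.

Fix a small $t>0$ and cover $Y^n$ by $J$ sets of diameter at most $t$. Two of the points $\pi_\varepsilon(ptb\xi/J)$, $0\le p\le J$, lie in the same set. So, along a subsequence, there is a fixed $\tau\in(0,t]$ such that $h_\varepsilon=\tau b\xi$ satisfies
$$\pi_\varepsilon h_\varepsilon\to g_t\in G,\qquad\operatorname{dist}(g_t,0)\le t,\qquad g_t^j=\tau\rho\xi.$$
By (3.2), for small $t$ the open set
$$\mathcal N=\{y\in\mathbf Y_j:\ y+g_t^j\in M_j\ \text{ or }\ y+g^j_t\notin K''\}$$
contains $\overline{M_j}$. Take $\eta\in C_c^\infty(\mathcal N)$ equal to $1$ near $\overline{M_j}$, and put
$$w_\varepsilon(x)=\eta^\varepsilon(x)\,\zeta^\varepsilon(x+h_\varepsilon)\,r(x+h_\varepsilon).$$
The compact set $K''\cap(\operatorname{supp}\eta+g_t^j)$ lies in $M_j$. Hence, on the support of the first two factors, the first $j$ block components of $\pi_\varepsilon(x+h_\varepsilon)$ eventually lie in a fixed compact subset of $M_1\times\dots\times M_j$. There $x+h_\varepsilon\in O$, by Theorem 3.1(ii).

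Since $|r|\le lb$, it follows that $w_\varepsilon$ is bounded in $H^1(\Omega)$ and tends to zero uniformly. By Lemma 2.2(i), the limit of $\nabla w_\varepsilon$ lies in $L^2(\Omega;\mathcal P)$. On $Q$, where $\eta^0=1$, this limit equals $Z[\zeta](x,y+g_t)$, by Lemma 2.2(iii). Let $t\to0$. Translations are continuous in $L^2(\Omega\times G)$, so $Z[\zeta]|_Q\in\mathcal H$. □

When (H2) fails, stability is still generic. For arbitrary closed sets $T_i$, let $T_i^s=\{y:\operatorname{dist}(y,T_i)\le s\}$.

**Theorem 4.2.** *Suppose that the holes $T_i^s$ satisfy (H1) for all $s$ in an open interval $\mathcal I\subset(0,\infty)$. Then the perforation is stable for all $s\in\mathcal I$ outside a countable set. This set depends only on $\Omega$, the $T_i$ and the scales.*

*Proof.* If $s<s'$, then $\overline{M_j(s')}\subset M_j(s)$, where the argument now indicates the thickening. By (H1),
$$M^\infty(s')\subset M^+(s')\subset M^\infty(s). \tag{4.1}$$
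So (S1) holds at every continuity point of the monotone function $s\mapsto\sigma(M^\infty(s))$.

For $F\in L^2(\Omega\times G)^N$ put
$$\Delta(F,s)=\inf\{\|F-v\|_{2,Q(s)}:v\in L^2(\Omega;\mathcal P)\}.$$
This is non-increasing in $s$ and $1$-Lipschitz in $F$. Discard the discontinuity points of $\Delta(F,\cdot)$ for $F$ in a countable dense set. At any remaining $s$, the function $\Delta(F,\cdot)$ is continuous for every $F$.

Fix such an $s$ and let $F=q-\nabla u$ come from Lemma 4.2. For $s'>s$, apply part (ii) of that lemma with $K=M^+(s')$. By (4.1) it gives $\Delta(F,s')=0$. Hence $\Delta(F,s)=0$, which is (S2). □

## 5. Convergence of cost functionals

In this section the scales are settled and the perforation is stable, except in Corollary 5.1, where these properties are deduced.

**Lemma 5.1.** (i) *For admissible $\phi$, $\int_{\Omega_\varepsilon}\phi^\varepsilon\,dx\to\int_Q\phi^0$. In particular $1_{\Omega_\varepsilon}\rightharpoonup\lambda$ weakly-$*$ in $L^\infty(\Omega)$.*

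(ii) *In Lemma 4.2, $q=0$ outside $Q$, $\tilde u_\varepsilon\rightharpoonup\lambda u$ in $L^2(\Omega)$, and*
$$\int_{\Omega_\varepsilon}f_\varepsilon(u_\varepsilon-u)\,dx\to0\quad\text{whenever the }\tilde f_\varepsilon^{\,2}\text{ are equi-integrable.} \tag{5.1}$$

*Proof.* Let $\delta>0$. By (S1) there are continuous $\chi_\pm:Y^n\to[0,1]$ with $\int(\chi_+-\chi_-)\,d\sigma<\delta$, such that $\chi_+=1$ near $M^+$ and $\chi_-$ has compact support $K\subset M^\infty$. By Lemma 4.1, $\chi_-^\varepsilon\le1_{\Omega_\varepsilon}\le\chi_+^\varepsilon$ on $\Omega$ for small $\varepsilon$. With (2.2), this gives (i) and $\limsup|\Omega_\varepsilon\setminus K_\varepsilon|\le\delta$.

Splitting the integral over $K_\varepsilon$ and its complement, we obtain (5.1) from Lemma 4.2(i). Taking $f_\varepsilon$ fixed gives the weak limit of $\tilde u_\varepsilon$. Finally, $q=0$ where $\Phi x+y\notin M^+$, by Lemma 4.1(ii), and (S1) applies. □

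We now state the cell problem. For $\xi\in\mathbb R^N$, the Lax–Milgram lemma gives a unique $p_\xi$ with
$$p_\xi\in\xi+\mathcal H,\qquad\int_QA^0p_\xi\cdot v=0\quad\text{for all }v\in\mathcal H. \tag{5.2}$$
Here $A^0(x,y)=A(x,\Phi x+y)$, as in §2. The space $\mathcal H$ is invariant under multiplication by $L^\infty(\Omega)$, so $x$ is only a parameter in (5.2). Define
$$A_0(x)\xi=\int_{Q_x}A^0p_\xi\,dy,\qquad B_\#(x)\xi\cdot\xi'=\int_{Q_x}B^0p_\xi\cdot p_{\xi'}\,dy. \tag{5.3}$$
Taking $v=\psi(x)(p_\xi-\xi)$ in (5.2) shows that, for a.e. $x$,
$$A_0\xi\cdot\xi=\int_{Q_x}A^0p_\xi\cdot p_\xi\,dy,\qquad\|p_\xi(x,\cdot)\|_{2,Q_x}\le\frac\beta\alpha|\xi|. \tag{5.4}$$
Let $P(x,y)$ be the matrix with $P\xi=p_\xi$, extended by zero outside $Q$. By (5.4), for $F\in L^2(\Omega)^N$ the field $PF$ is the unique element of $F+\mathcal H$ such that $A^0PF$ is orthogonal to $\mathcal H$.

**Lemma 5.2.** *The matrices $A_0$ and $B_\#$ are bounded, and $A_0$ is uniformly positive definite. If $B$ is symmetric and uniformly positive definite, so is $B_\#$.*

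*Proof.* By (5.3) and (5.4) it suffices to prove $\int_{Q_x}|p_\xi|^2dy\ge c|\xi|^2$. Let $\psi\in C_c^\infty(\Omega)$ and $v\in\mathcal T$, and take $u_\varepsilon=(\psi+w_\varepsilon)|_{\Omega_\varepsilon}$ with $w_\varepsilon$ from Lemma 2.2(ii). Since $\lambda>0$, Lemma 5.1(ii) identifies the weak limit of $\bar u_\varepsilon$ as $\psi$. By Theorem 3.1(i) and Lemma 5.1(i),
$$\int_\Omega|\nabla\psi|^2\le C\lim\int_{\Omega_\varepsilon}|\nabla u_\varepsilon|^2=C\int_Q|\nabla\psi+v|^2.$$
By density, $\int_\Omega|\nabla\psi|^2\le C\int_Q|P\nabla\psi|^2$. Apply this to $\eta(x)\cos(t\xi\cdot x)$ and $\eta(x)\sin(t\xi\cdot x)$, where $\eta\in C_c^\infty(\Omega)$. Add the two inequalities, divide by $t^2$ and let $t\to\infty$. As $\eta$ is arbitrary, the pointwise bound follows. □

We can now prove the homogenization and corrector result.

**Theorem 5.1.** *Let $u_\varepsilon$ solve (1.1), with $\tilde f_\varepsilon\rightharpoonup f_0$ in $L^2(\Omega)$. If $\mu=0$, assume that $\|u_\varepsilon\|_{2,\Omega_\varepsilon}$ is bounded. Then $\tilde u_\varepsilon\rightharpoonup\lambda u$ and $\widetilde{\nabla u_\varepsilon}\overset{ms}{\rightharpoonup}P\nabla u$, where $u\in H_0^1(\Omega)$ is the solution of*
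$$-\operatorname{div}(A_0\nabla u)+\mu\lambda u=f_0. \tag{5.5}$$
*If moreover the $\tilde f_\varepsilon^{\,2}$ are equi-integrable, then for every admissible vector field $\phi$,*
$$\limsup_{\varepsilon\to0}\Big(\alpha\|\nabla u_\varepsilon-\phi^\varepsilon\|^2_{2,\Omega_\varepsilon}+\mu\|u_\varepsilon-u\|^2_{2,\Omega_\varepsilon}\Big)\le\beta\|P\nabla u-\phi^0\|_{2,Q}^2. \tag{5.6}$$

*Proof.* By (1.1), $u_\varepsilon$ is bounded in $H^1(\Omega_\varepsilon)$. Let $(u,q)$ be as in Lemma 4.2. Test (1.1) with $\psi+w_\varepsilon$, chosen as in the previous proof. Lemmas 2.1 and 5.1 give
$$\int_QA^0q\cdot(\nabla\psi+v)+\mu\int_\Omega\lambda u\psi=\int_\Omega f_0\psi.$$
Taking $\psi=0$, we see that $A^0q$ is orthogonal to $\mathcal H$. By (S2), $q=P\nabla u$. Taking $v=0$ now gives (5.5). Its solution is unique by Lemma 5.2, so the whole sequence converges.

Under the equi-integrability assumption, (1.1), (5.1) and (5.5) yield
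$$\int_{\Omega_\varepsilon}\big(A^\varepsilon\nabla u_\varepsilon\cdot\nabla u_\varepsilon+\mu u_\varepsilon^2\big)=\int_{\Omega_\varepsilon}f_\varepsilon u_\varepsilon\to\int_\Omega f_0u=\int_QA^0q\cdot q+\mu\int_\Omega\lambda u^2.$$
Expand
$$\int_{\Omega_\varepsilon}\big[A^\varepsilon(\nabla u_\varepsilon-\phi^\varepsilon)\cdot(\nabla u_\varepsilon-\phi^\varepsilon)+\mu(u_\varepsilon-u)^2\big].$$
The terms quadratic in $u_\varepsilon$ have just been treated, and the others converge by Lemmas 2.1 and 5.1. The limit is $\int_QA^0(q-\phi^0)\cdot(q-\phi^0)$, which proves (5.6). □

Our main result follows.

**Theorem 5.2.** *Let the scales be settled, and let the holes be as in Theorem 4.1, or as in Theorem 4.2 with $s$ outside the exceptional set. Let $u_\varepsilon$ solve (1.1), with $\tilde f_\varepsilon\rightharpoonup f_0$ in $L^2(\Omega)$. Assume that $\mu>0$ or that $\|u_\varepsilon\|_{2,\Omega_\varepsilon}$ is bounded. Let $u$ solve (5.5).*

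(i) *If the $\tilde f_\varepsilon^{\,2}$ are equi-integrable, then for every admissible $B$,*
$$\lim_{\varepsilon\to0}\int_{\Omega_\varepsilon}B^\varepsilon\nabla u_\varepsilon\cdot\nabla u_\varepsilon\,dx=\int_QB^0P\nabla u\cdot P\nabla u\,dy\,dx=\int_\Omega B_\#\nabla u\cdot\nabla u\,dx. \tag{5.7}$$

(ii) *Without equi-integrability, if $B$ is symmetric and non-negative, the lower limit of the integrals on the left of (5.7) is at least the right side.*

*Proof.* The fields $\phi^0$ with $\phi$ continuous are dense in $L^2(Q)^N$. For such $\phi$, Lemma 5.1 gives
$$\int_{\Omega_\varepsilon}B^\varepsilon\phi^\varepsilon\cdot\phi^\varepsilon\to\int_QB^0\phi^0\cdot\phi^0.$$
For (i), note that by (5.6), replacing $\nabla u_\varepsilon$ by $\phi^\varepsilon$ changes the integral asymptotically by at most $C\|P\nabla u-\phi^0\|_{2,Q}$, as long as $\phi^0$ stays bounded in $L^2(Q)^N$. Let $\phi^0\to P\nabla u$.

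For (ii), integrate the inequality
$$B^\varepsilon\nabla u_\varepsilon\cdot\nabla u_\varepsilon\ge2B^\varepsilon\nabla u_\varepsilon\cdot\phi^\varepsilon-B^\varepsilon\phi^\varepsilon\cdot\phi^\varepsilon,$$
pass to the limit, and again let $\phi^0\to P\nabla u$. □

Now let $B$ be symmetric and uniformly positive definite. For $\theta\in U_{ad}$, let $u$ solve (5.5) with $f_0=\lambda(f+\theta)$, and put
$$J(\theta)=\frac12\int_\Omega B_\#\nabla u\cdot\nabla u\,dx+\frac\nu2\int_\Omega\lambda\theta^2\,dx.$$
By Lemmas 4.1 and 5.2, $J$ has a unique minimizer $\theta^*$ in $U_{ad}$.

**Theorem 5.3.** *Let the scales and holes be as in Theorem 5.2. Assume that $\mu>0$, or that Poincaré's inequality holds in $V_\varepsilon$ uniformly in $\varepsilon$. Then the optimal controls $\theta_\varepsilon^*$ of (1.2) satisfy*
$$J_\varepsilon(\theta^*_\varepsilon)\to J(\theta^*),\qquad\|\theta_\varepsilon^*-\theta^*\|_{2,\Omega_\varepsilon}\to0.$$

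*Proof.* By Theorem 5.2(i), $J_\varepsilon(\theta_\varepsilon^*)\le J_\varepsilon(\theta^*)\to J(\theta^*)$. So, along a subsequence, $\tilde\theta^*_\varepsilon\rightharpoonup\lambda\bar\theta$ for some $\bar\theta\in L^2(\Omega)$. Since $1_{\Omega_\varepsilon}\rightharpoonup\lambda>0$, the pointwise constraints pass to the limit, and $\bar\theta\in U_{ad}$.

The inequality $(\theta_\varepsilon^*)^2\ge2\theta^*_\varepsilon\bar\theta-\bar\theta^2$ gives $\liminf\int_{\Omega_\varepsilon}(\theta_\varepsilon^*)^2\ge\int_\Omega\lambda\bar\theta^2$. With Theorem 5.2(ii),
$$J(\bar\theta)\le\liminf J_\varepsilon(\theta_\varepsilon^*)\le\limsup J_\varepsilon(\theta^*_\varepsilon)\le J(\theta^*).$$
Hence $\bar\theta=\theta^*$, and each of the two terms of the cost converges. Expanding $\int_{\Omega_\varepsilon}(\theta_\varepsilon^*-\theta^*)^2$ shows that it tends to zero. The limit does not depend on the subsequence. □

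**COROLLARY 5.1**

*Let $\mu>0$, and let each $T_i$ lie in a coordinate cube of side $\ell_i$, with $\sum_i\ell_i<1$. Every sequence of scales tending to zero has a subsequence along which the conclusions of Theorems 5.1–5.3 hold:*

(a) *for the holes $T_i$ themselves, if they are smooth and every block is non-resonant;*

(b) *in all cases, for the holes $T_i^s$, for all but countably many $s$ with $0<2ns<1-\sum_i\ell_i$.*

*Proof.* Take a settled subsequence and apply Lemma 3.1 and Theorems 4.1 and 4.2. □

*Remark 5.1.* (1) Suppose that $a_{i+1}/a_i\to0$. The scales are then settled, with $L=\{0\}$ and $G=Y^n$, and $d(k)$ is the direction of the last non-zero $k_i$. Thus $\mathcal P$ consists of the sums $\sum_i\nabla_{y_i}u_i(y_1,\dots,y_i)$. All blocks are singletons, and Lemma 3.1 applies to connected Lipschitz periodic materials. Here $Q=\Omega\times M$, and (5.7) is the formula of [10]. If $\Omega\cap D_\varepsilon$ is connected, as assumed there, it equals $\Omega_\varepsilon$ for small $\varepsilon$, by Lemma 4.1.

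(2) In [10] the Dirichlet condition is also imposed on the holes that meet $\partial\Omega$. This makes no difference. The proofs work for any closed subspaces of $V_\varepsilon$ which, for each compact subset of $\Omega$ and small $\varepsilon$, contain the restrictions of all smooth functions supported in it.

(3) Equi-integrability was used only to obtain (5.1). For a single scale, the compactness lemma of [4] gives (5.1) for all bounded data; this is the route taken in [10, Theorem 3.3]. □

## 6. Examples

*Example 6.1.* Let $n=2$ and $a_1=\varepsilon$, and take smooth holes with $\ell_1+\ell_2<1$. In each of the following cases the scales form one block, and (H1) and (H2) hold by Lemma 3.1.

(1) If $1/a_2=\sqrt2/\varepsilon$, then $G=Y^2$ and $d(k)$ is the direction of $k_1+\sqrt2k_2$. The cell problem is quasi-periodic.

(2) If $1/a_2=1/\varepsilon+1/\sqrt\varepsilon$, then $G=Y^2$. Now $d(k)$ is the direction of $k_1+k_2$ when this is non-zero, and of $k_2$ otherwise. The cell problem is reiterated, with a slow scale $\sqrt\varepsilon$ that is not among the given ones.

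(3) If $1/a_2=1/\varepsilon+1$, then $G$ is the diagonal and we can take $\Phi x=(0,x)$. The cell at $x$ has the hole $T_1\cup(T_2-x)$, with closed pores removed. So the limit problem depends on $x$ in general, even when $A=B=I$. □

*Example 6.2 (the exceptional set can be non-empty).* Let $\Omega=(1,2)^2$, $a_1=\varepsilon$ and $1/a_2=1/\varepsilon+t_\varepsilon$, where $t_\varepsilon\to0$ with alternating signs. These scales are settled. Let $T_1$ be the union of the left, bottom and right sides of $[0,0.1]^2$, and let $T_2=[-0.05,0.15]\times\{0.12\}$. By Lemma 3.1, (H1) holds for $0<s<0.1$.

For $s=0.01$, the set $T_1^s$ is a cup and $T_2^s$ is a lid that just touches it. In the cell near $x$, the lid is displaced by approximately $-t_\varepsilon x$. So every cup in $\Omega$ is sealed if $t_\varepsilon>0$ and open if $t_\varepsilon<0$. Hence $|\Omega_\varepsilon|$ has two limit points, which differ by the area of the cavity. With $U_{ad}=\{1\}$ and $f=-1$, the minimal cost is $\nu|\Omega_\varepsilon|/2$, and it does not converge. Thus (H1) alone is not sufficient. □

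*Example 6.3 (the case $\mu=0$).* The bound on the states is taken as known in [10, §5]. For polygonal holes it can fail, even with well-separated scales and a connected domain. Let $\Omega=(1,2)^2$, $a_1=1/l$ and $1/a_2=4l^2-t$, with $l\in\mathbb N$ and $t>0$ small. Take the square and the arch
$$T_1=[\tfrac14,\tfrac34]^2,\qquad T_2=\big([\tfrac15,\tfrac45]\times[0,\tfrac25]\big)\setminus\big((\tfrac25,\tfrac35)\times[0,\tfrac15)\big).$$
For $t=0$ the sides of the large squares lie on the small grid, and a row of arches stands on top of each square. For small $t>0$ these arches are lifted by $O(t)$. Each arch in $\Omega$ is then either inside a square or disjoint from all other holes, and no hole meets $\partial\Omega$. So $\Omega\cap D_\varepsilon$ is connected.

Let $\psi$ be $1$ under one lifted arch, affine along the two slits beneath its feet, and $0$ elsewhere. Then $\int\psi\ge c_l>0$ and $\int|\nabla\psi|^2\le C_lt$. For $A=B=I$, $\mu=0$ and $f_\varepsilon=1$, testing (1.1) with $u_\varepsilon$ and with $\psi$ gives
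$$\int_{\Omega_\varepsilon}u_\varepsilon=\int_{\Omega_\varepsilon}|\nabla u_\varepsilon|^2\ge\frac{c_l^2}{C_lt}.$$
If $t=t_l$ tends to zero fast enough, the norms of the states and the costs both tend to infinity. □
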